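# Multiple Robust Estimation under Feedback Is as Hard as Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing in recommender systems relies on a propensity model or an error imputation model. Multiple robust (MR) methods use many candidate models and promise a small bias when any one is accurate. This paper determines the cost of that promise when exposures and prediction errors can react to earlier interactions. For **every** pair of candidate classes, the smallest bias that an estimator can guarantee on $n$ user-item pairs is of order $\mathcal C_n/n$, up to an additive $O(1/n)$. The smallest mean absolute error is of order $n^{-1/2}+\mathcal C_n/n$. Here $\mathcal C_n$ is the larger of the two classes' minimax regrets in online prediction with logarithmic loss. The constants depend only on the ranges of the propensities and errors, and no structural condition is imposed on the classes. The rates are attained by a one-pass estimator, which also matches the product bias bound of the best doubly robust pair with leading constant one, up to a regret term. As consequences, exact unbiasedness is possible only with a single model of each kind, and under adaptive scheduling, consistency is possible exactly when both classes are online learnable.

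## 1 Introduction

Recommender systems (RS) observe ratings for a small and unrepresentative part of the user-item pairs. Inverse propensity scoring corrects for this with a model of exposure (Schnabel et al. 2016). Doubly robust (DR) learning adds a model of the prediction errors and is unbiased if either model is accurate (Robins, Rotnitzky, and Zhao 1994; Wang et al. 2019). Li et al. (2023) introduced MR learning to RS. Their estimator uses $J$ propensity models and $K$ imputation models, and is consistent if a linear combination of either group is accurate.

Each extra candidate gives another chance of being right, so it is natural to keep enlarging the library. This must eventually fail, since no estimator is robust to all propensity models at once. The basic question is therefore which libraries can be used, and at what cost. Counting models cannot answer it, because near duplicates should be free and a linear span is infinite. A useful answer should also allow for feedback. Deployed systems adjust exposure to earlier responses, and exposure changes later preferences.

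In this paper, we answer the question for arbitrary libraries under feedback. The cost of a library is its minimax regret, also called its parametric complexity or log Shtarkov sum, divided by the sample size. The main contribution is a lower bound that holds for each given library, with no logarithmic gap. It applies to all estimators, including those that split the sample or use higher-order corrections. We match it with a sequential MR estimator, for which we also prove an oracle inequality, a tail bound and a generalization bound.

## 2 Related Work

**Multiple Robust Estimation.** Han and Wang (2013) and Chan (2013) constructed MR estimators for a fixed number of models, and Cui and Tchetgen Tchetgen (2024) studied selection among DR estimators. For i.i.d. data, minimax theory covers smoothness classes (Robins et al. 2008) and neighborhoods of pilot estimates (Balakrishnan, Kennedy, and Wasserman 2023). Hirshberg and Wager (2021) gave upper bounds by balancing a convex class.

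The closest results are those of Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026). For partially linear models, Gu (2026) obtains a product of approximation errors plus a squared stochastic error, using an estimator tuned with these quantities. Our Theorem 2 has this form and needs no such tuning. The lower bounds in these works hold for the worst class of a given complexity. Ours holds for every class, in a model that allows feedback.

**Adaptive Data and Online Prediction.** Kato, Yasui, and McAlinn (2021) studied DR estimation with an unknown adaptive logging policy. Lee and Ma (2024) used regret to control variance when the policy is known.

We borrow three ideas. The first is the formula for minimax regret, due to Shtarkov (1987) and extended to adaptive features by Liu, Attias, and Roy (2024). The second is defensive forecasting (Vovk, Takemura, and Shafer 2005), which Farina and Perdomo (2026) use to reduce multicalibration to online learning. Kim et al. (2022) had linked multicalibration to robustness over a class of propensities. The third is that every missing-not-at-random model has a missing-at-random counterpart with the same observed law (Molenberghs et al. 2008).

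## 3 The Proposed Method

### 3.1 Problem Definition and Preliminary

Let $\mathcal X$ be a countable feature space. The features of the $n$ user-item pairs form a sequence in a known nonempty set $S\subseteq\mathcal X^n$. In the **fixed design**, $S$ is one sequence, such as an enumeration of all pairs. In the **free design**, $S=\mathcal X^n$, so the next pair can be chosen adaptively.

Fix $0<\delta\le 1/8$ and an exposure level $0<\rho\le\delta(1-\delta)$. Put $I=[\delta,1-\delta]$ and $N=\rho n$, and assume $N\ge1$. In round $t$, an **environment** chooses a feature $x_t$ and numbers $w_t,m_t\in I$, using the past and its own randomness. It then draws, conditionally independently,

$$o_t\sim\mathrm{Bernoulli}(p_t),\quad p_t=\rho/w_t,\qquad\text{and}\qquad e_t\in[0,1]\ \text{ with mean } m_t .$$

Here $o_t$ indicates an observed rating, $e_t$ is the prediction error, and $w_t$ is the rescaled inverse propensity. The expected number of observed ratings is between $N$ and $N/\delta$. For $\rho=\delta(1-\delta)$, the propensities range over $[\delta,1-\delta]$.

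An estimator is any integrable, possibly randomized, function of the **log** $(x_t,o_t,o_te_t)_{t\le n}$. Its target is the ideal loss

$$\mathcal E_{ideal}=\frac1n\sum_{t=1}^n m_t .$$

Since $p_t$ may depend on $m_t$, the data can be missing not at random. The static setting of Li et al. (2023), with propensities and rescaled errors in these ranges, is the fixed design with nonrandom $p_t$ and $e_t=m_t$.

The candidates form two nonempty classes of functions $\mathcal X\to[2\delta,1-2\delta]$. The class $\mathcal W$ models $w_t$, and the class $\mathcal M$ models $m_t$. An environment is **covered by $\mathcal W$** if some fixed $w^\circ\in\mathcal W$ satisfies $w_t=w^\circ(x_t)$ for all $t$. Coverage by $\mathcal M$ is defined in the same way. The other quantity is then arbitrary. Taking suprema over environments covered by at least one class, define

$$\mathrm{Bias}^*=\inf_{\hat{\mathcal E}}\sup\big|\mathbb E[\hat{\mathcal E}-\mathcal E_{ideal}]\big|,\qquad \mathrm{Risk}^*=\inf_{\hat{\mathcal E}}\sup\mathbb E\big|\hat{\mathcal E}-\mathcal E_{ideal}\big| .$$

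A **tree** assigns to each $b\in\{0,1\}^n$ a sequence $x(b)\in S$, with $x_t(b)$ depending only on $b_1,\dots,b_{t-1}$. Write $\mathrm B(1;f)=f$ and $\mathrm B(0;f)=1-f$. The complexity of a class $\mathcal F$ is

$$\mathcal C_n(\mathcal F)=\log\ \sup_{\text{trees}}\ \sum_{b\in\{0,1\}^n}\ \sup_{f\in\mathcal F}\ \prod_{t=1}^n\mathrm B\big(b_t;f(x_t(b))\big).\tag{1}$$

This is the minimax regret for predicting $n$ bits against $\mathcal F$ under logarithmic loss (Shtarkov 1987; Liu, Attias, and Roy 2024). Put $\mathcal C_n=\max\{\mathcal C_n(\mathcal W),\mathcal C_n(\mathcal M)\}$. In the free design, $\mathcal C_k$ is defined for every depth $k$. Below, $\asymp$ and $\lesssim$ hide constants that depend only on $\delta$.

### 3.2 The Cost of Multiple Robustness

**Theorem 1 (Minimax Bias and Risk).** *Let $\mathcal W$ and $\mathcal M$ be arbitrary.*

*(a) For every design $S$,*

$$\frac{\delta^3\,\mathcal C_n}{4n}\le\mathrm{Bias}^*\le\frac{128(\mathcal C_n+5)}{\delta^2N},\qquad \frac1{\sqrt N}+\frac{\mathcal C_n}{n}\lesssim\mathrm{Risk}^*\lesssim\frac1{\sqrt N}+\frac{\mathcal C_n}{N}.$$

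*Thus, at a fixed exposure level, $\mathrm{Bias}^*+1/n$ is of order $(1+\mathcal C_n)/n$, and $\mathrm{Risk}^*$ is of order $n^{-1/2}+\mathcal C_n/n$.*

*(b) In the free design, uniformly in $\rho$,*

$$\mathrm{Bias}^*+\frac1N\asymp\frac{1+\mathcal C_{\lceil N\rceil}}{N},\qquad \mathrm{Risk}^*\asymp\frac1{\sqrt N}+\frac{\mathcal C_{\lceil N\rceil}}{N}.$$

The upper bounds are proved in Section 3.3. For the lower bounds, we draw the accurate model from the distribution defined by (1). We then correlate the unmodeled quantity with the part of that model which the log has not yet revealed. The resulting log is also produced by a second covered environment, whose ideal loss is different.

*Proof of the lower bounds.*

**Step 1: a mixture of covered environments.** Fix $\mathcal F\in\{\mathcal W,\mathcal M\}$, models $w^\circ\in\mathcal W$ and $m^\circ\in\mathcal M$, a tree, and a function $f^b\in\mathcal F$ for each $b$. Put

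$$x_t=x_t(b),\qquad f_t=f^b(x_t),\qquad Z=\sum_b\prod_t\mathrm B(b_t;f_t).$$

The supremum of $\log Z$ over these choices is $\mathcal C_n(\mathcal F)$. Draw $b$ with probability $Z^{-1}\prod_t\mathrm B(b_t;f_t)$.

All errors will be Bernoulli, so $Y_t=(o_t,o_te_t)$ takes three values. Let $H_t$ consist of $x_t$ and the log before round $t$. The law of $(b,H_t)$ depends only on earlier rounds, so we can define recursively

$$\bar f_t=\mathbb E[f_t\mid H_t],\qquad \Delta_t=f_t-\bar f_t,\qquad \sigma_t=\frac{b_t-\bar f_t}{\bar f_t(1-\bar f_t)},$$

$$u'_t=\frac{\delta^3}{2}\big(\sigma_t-\mathbb E[\sigma_t\mid H_t]\big),\qquad u_t=u'_t+\frac\delta2\Delta_t .$$

Since $|\sigma_t|\le1/(2\delta)$, both $|u_t|$ and $|u'_t|$ are at most $\delta$. Also $\mathbb E[u_t\mid H_t]=0$. Set

$$\begin{aligned}
&p_t=(1+u_t)\,\rho/w^\circ(x_t), && m_t=f_t, &&\text{if }\mathcal F=\mathcal M,\\
&p_t=\rho/f_t, && m_t=m^\circ(x_t)+f_tu_t, &&\text{if }\mathcal F=\mathcal W.
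\end{aligned}\tag{2}$$

In both cases $w_t,m_t\in I$ and $p_t\le1/2$. Given $b$, this environment is covered by $f^b$. Call the mixture $P$.

**Step 2: a second environment with the same log.** This environment draws $x_t$ from its conditional law under $P$ given the earlier log. It then uses

$$\tilde p_t=\mathbb E[p_t\mid H_t],\qquad \tilde m_t=\mathbb E[p_tm_t\mid H_t]/\tilde p_t .$$

These are averages of permitted values, so they are permitted. By induction on $t$, the log has the same law as under $P$.

If $\mathcal F=\mathcal M$, then $\tilde p_t=\rho/w^\circ(x_t)$, so the second environment is covered by $w^\circ$. Moreover, $\tilde m_t-\mathbb E[m_t\mid H_t]=\mathbb E[u_tf_t\mid H_t]$.

If $\mathcal F=\mathcal W$, then $p_t(m_t-m^\circ(x_t))=\rho u_t$ has conditional mean zero. Hence $\tilde m_t=m^\circ(x_t)$, and the second environment is covered by $m^\circ$. Moreover, $\mathbb E[m_t\mid H_t]-\tilde m_t=\mathbb E[u_tf_t\mid H_t]$.

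In either case, the two expected ideal losses differ by $\pm n^{-1}\sum_tg_t$, where

$$g_t=\mathbb E[u_tf_t]=\mathbb E[u_t\Delta_t]=\frac{\delta^3}{2}\,\mathbb E\Big[\sigma_t\Delta_t+\frac{\Delta_t^2}{\delta^2}\Big].\tag{3}$$

An estimator has the same expectation in both. Therefore $\mathrm{Bias}^*\ge(2n)^{-1}\sum_tg_t$.

**Step 3: the gap is at least the complexity.** Let $\mu_t$ be the law of $Y_t$ determined by $(p_t,m_t)$. Define $(p'_t,m'_t)$ and $\mu'_t$ by replacing $(f_t,u_t)$ with $(\bar f_t,u'_t)$ in (2). Again $p'_t\le1/2$ and $m'_t\in I$.

The history $H_t$ is a function of $(b_{<t},Y_{<t})$. The number $\bar f_t$ depends only on $H_t$, and $\mu'_t$ depends only on $(H_t,b_t)$. Consequently,

$$P'(b,Y)=\prod_t\mathrm B(b_t;\bar f_t)\,\mu'_t(Y_t)$$

is a probability law. The inequality $\mathrm{KL}(P\|P')\ge0$ reads

$$\log Z\le\sum_t\mathbb E\log\frac{\mathrm B(b_t;f_t)}{\mathrm B(b_t;\bar f_t)}+\sum_t\mathbb E\,\mathrm{KL}(\mu_t\|\mu'_t).\tag{4}$$

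The logarithm in the first sum equals $\log(1+\sigma_t\Delta_t)\le\sigma_t\Delta_t$. For the second sum, apply the chain rule and bound each Bernoulli divergence by the corresponding $\chi^2$ divergence:

$$\mathrm{KL}(\mu_t\|\mu'_t)\le\frac{2(p_t-p'_t)^2}{p'_t}+\frac{(m_t-m'_t)^2}{\delta}.$$

If $\mathcal F=\mathcal M$, then $p_t-p'_t=\rho\delta\Delta_t/(2w^\circ(x_t))$ and $m_t-m'_t=\Delta_t$. The bound is at most $(\delta^2+1/\delta)\Delta_t^2$.

If $\mathcal F=\mathcal W$, then $p_t-p'_t=-p'_t\Delta_t/f_t$ and $m_t-m'_t=(u_t+\delta\bar f_t/2)\Delta_t$. The bound is at most $(1/(4\delta^2)+4\delta)\Delta_t^2$.

Both are at most $\Delta_t^2/\delta^2$. Comparing (3) with (4) gives

$$\sum_tg_t\ge\frac{\delta^3}{2}\log Z.\tag{5}$$

This proves the lower bound on $\mathrm{Bias}^*$ in (a).

**Step 4: sparse exposure in the free design.** Put $k=\lceil N\rceil$, $\rho_0=\delta(1-\delta)$ and $q=\rho/\rho_0$. Build the two environments at level $\rho_0$ from a tree of depth $k$. Extend them beyond step $k$ by using a constant feature and $u_t=0$. Their logs still have the same law, and $g_t=0$ for $t>k$.

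Now slow both environments down. In each round, present the feature and the values $(w,m)$ of the current step, and toss an independent coin with success probability $q$. On success, carry out that step and move to the next. On failure, set $o_t=0$ and stay. The propensity is $q\rho_0/w=\rho/w$. Coverage is preserved, and the two logs again have the same law.

The coins are independent of the original run. The expected number of rounds spent at step $j$ is $a_j/q$, where $a_j=\mathbb P(\mathrm{Bin}(n,q)\ge j)$. Since $qn\ge8N\ge4k$, Chebyshev's inequality gives $1-a_j\le1/k$ for $j\le k$. Also $|g_j|\le\delta$. By (5), the expected ideal losses differ by at least

$$\frac1{qn}\sum_{j\le k}a_jg_j\ge\frac{\rho_0}{N}\Big(\frac{\delta^3}{2}\log Z-\delta\Big).$$

Hence $\mathrm{Bias}^*+1/N\gtrsim(1+\mathcal C_k)/N$.

**Step 5: sampling error.** Fix a sequence in $S$, take $w_t=w^\circ(x_t)$, and let $e_t\sim\mathrm{Bernoulli}(1/2\pm\gamma)$ with $\gamma=\sqrt{\delta/N}/8$. The two laws of the log have KL divergence below $1/2$, and hence total variation distance below $1/2$. Le Cam's two-point bound gives $\mathrm{Risk}^*\ge\gamma/2$. Together with $\mathrm{Risk}^*\ge\mathrm{Bias}^*$, this proves the remaining lower bounds. ∎

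### 3.3 Sequential Multiple Robust Estimator

The sequential multiple robust (SMR) estimator has the DR form

$$\mathcal E_{SMR}=\frac1n\sum_{t=1}^n\Big[\hat m_t+\frac{o_t\hat w_t}{\rho}(e_t-\hat m_t)\Big],\tag{6}$$

where $\hat w_t,\hat m_t\in I$ are computed from $x_t$ and earlier rounds. Four online forecasters bet against these values, one for each class and each sign of the bias. We choose the values so that the forecasters cannot gain in expectation.

**Forecasters.** Put $\eta=\delta/16$. For $f\in[0,1]$, define a law on $\{-1,0,1\}$ by

$$\pi_f(0)=1-\rho/2,\qquad \pi_f(\pm1)=\rho(1\pm\eta f)/4 .$$

A forecaster outputs a law $Q_t$ on $\{-1,0,1\}$ after seeing $x_{\le t}$ and labels $z_{<t}$. It has **regret $R_{\mathcal F}$** if, for all $x\in S$, all label sequences $z$ and all $f\in\mathcal F$,

$$\prod_t\pi_{f(x_t)}(z_t)\le e^{R_{\mathcal F}}\prod_tQ_t(z_t).\tag{7}$$

**Lemma 1.** *There is a forecaster with $R_{\mathcal F}\le\mathcal C_n(\mathcal F)$. In the free design it also satisfies $R_{\mathcal F}\le2\,\mathcal C_{\lceil N\rceil}(\mathcal F)$.*

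*Proof.* We use contextual normalized maximum likelihood (Liu, Attias, and Roy 2024). Define functions of the history by

$$V_n=\sup_f\prod_t\pi_{f(x_t)}(z_t),\qquad V_{t-1}=\sup_{x_t}\sum_{z_t}V_t,$$

where $x_t$ ranges over the continuations permitted by $S$. Take $Q_t(z_t)$ proportional to $V_t$. Then $Q_t(z_t)\ge V_t/V_{t-1}$, so (7) holds with $e^{R_{\mathcal F}}=V_0$. This number is the supremum of $\sum_z\prod_t\pi_{f^z(x_t(z))}(z_t)$ over ternary trees and choices $f^z\in\mathcal F$.

A label with law $\pi_f$ can be generated from a bit $b\sim\mathrm{Bernoulli}(f)$ and an independent seed. With probability $1-\rho/2$ the seed is inactive and the label is $0$. Otherwise the label is $+1$ with probability $(1+\eta b)/2$, and $-1$ with the remaining probability. Writing $z=z(b,\text{seeds})$, we obtain

$$\sum_z\prod_t\pi_{f^z(x_t(z))}(z_t)=\mathbb E_{\text{seeds}}\sum_b\prod_t\mathrm B\big(b_t;f^z(x_t(z))\big).$$

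For fixed seeds, $x_t(z)$ is a binary tree. The right side is therefore at most $e^{\mathcal C_n(\mathcal F)}$.

In the free design, the bits with inactive seeds sum out. This leaves the bound $\mathbb E\exp\mathcal C_T(\mathcal F)$, where $T\sim\mathrm{Bin}(n,\rho/2)$. The complexity (1) is nondecreasing in the depth. It is also subadditive, as one sees by taking separate suprema over $f$ on two blocks of rounds. With $k=\lceil N\rceil$ and $\theta=\mathcal C_k(\mathcal F)/k\le\log2$, it follows that $\mathcal C_T(\mathcal F)\le\theta(k+T)$. Finally,

$$\mathbb Ee^{\theta T}\le e^{N(e^\theta-1)/2}\le e^{\theta k}.\qquad∎$$

**Labels.** Run two copies of a forecaster for $\mathcal W$, indexed by $i=w\pm$, and two for $\mathcal M$, indexed by $i=m\pm$. We omit the round index for now. Let $\hat f^i$ equal $\hat w$ for the first two copies and $\hat m$ for the others. Put

$$r^w=\rho-o\hat w,\qquad r^m=o(e-\hat m),\qquad a=(\rho+o\hat w)/4,$$

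$$s^{w\pm}=2\eta(r^w\pm r^m),\qquad s^{m\pm}=2\eta(r^m\pm r^w).$$

Copy $i$ receives a label drawn from

$$\lambda^i(z)=\tfrac12(1+\eta z\hat f^i)(a+zs^i)\quad(z=\pm1),\qquad \lambda^i(0)=1-a-\eta\hat f^is^i .\tag{8}$$

This is a probability law, because $a\le1/2$ and $|s^i|\le\frac\delta8(4a+4a/\delta)\le a$. Copy $i$ has a capital $K^i$, initially $1$, which is multiplied by $Q^i(z^i)/\pi_{\hat f^i}(z^i)$ in each round.

**Choice of $(\hat w,\hat m)$.** Since $a=\rho/2-r^w/4$,

$$\frac{\lambda^i(\pm1)}{\pi_{\hat f^i}(\pm1)}-1=\frac2\rho\Big(\pm s^i-\frac{r^w}4\Big),\qquad \frac{\lambda^i(0)}{\pi_{\hat f^i}(0)}-1=\frac{r^w/4-\eta\hat f^is^i}{1-\rho/2}.$$

The change in total capital, averaged over the labels, is therefore

$$\sum_iK^i\sum_zQ^i(z)\Big(\frac{\lambda^i(z)}{\pi_{\hat f^i}(z)}-1\Big)=G_w\,r^w+G_m\,r^m .$$

The coefficient $G=(G_w,G_m)$ is an affine function of $\hat v=(\hat w,\hat m)$, and this function is known before $(o,e)$ is seen. Choose the lexicographically smallest $\hat v\in I^2$ with

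$$G(\hat v)\cdot(v-\hat v)\le0\quad\text{for all }v\in I^2.\tag{9}$$

A solution exists by Brouwer's theorem, applied to the projection of $v+G(v)$ onto $I^2$. Because $G$ is affine, it can be found by checking the nine faces of the square.

> **Algorithm 1: Sequential Multiple Robust Estimation**
>
> Set the four capitals to $1$. For $t=1,\dots,n$:
> 1. Read $x_t$ and obtain the four forecasts $Q^i_t$.
> 2. Solve (9) for $(\hat w_t,\hat m_t)$.
> 3. Read $(o_t,o_te_t)$ and draw the four labels from (8).
> 4. Update the forecasters and their capitals.
>
> Return (6).

**Analysis.** Let $\mathbb E_t$ condition on all earlier rounds and on $(x_t,w_t,m_t)$. Put $A_t=w_t-\hat w_t$ and $B_t=m_t-\hat m_t$. Then

$$\mathbb E_tr^w=p_tA_t,\qquad\mathbb E_tr^m=p_tB_t,\qquad\mathbb E_ta\le p_t/2 .$$

By (9), the total capital is a supermartingale in every environment. In particular, $\mathbb EK^i_n\le4$.

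Define $\langle u,v\rangle=N^{-1}\sum_tp_tu_tv_t$, with norm $\|\cdot\|$. Taking the conditional mean of each term in (6) gives

$$\mathcal E_{SMR}-\mathcal E_{ideal}=-\langle A,B\rangle+\frac1N\sum_t\zeta_t,\qquad \zeta_t=\hat w_tr^m_t-\mathbb E_t[\hat w_tr^m_t].\tag{10}$$

The martingale differences satisfy $|\zeta_t|\le2$ and $\sum_t\mathbb E_t\zeta_t^2\le N/\delta$.

Fix any $w^\circ\in\mathcal W$ and $m^\circ\in\mathcal M$, accurate or not. Put $U_t=w^\circ(x_t)-\hat w_t$ and $V_t=m^\circ(x_t)-\hat m_t$. The errors of these two models are $\varepsilon_w=\|A-U\|$ and $\varepsilon_m=\|B-V\|$.

**Lemma 2.** *There is a random variable $\xi\ge0$ with $\mathbb Ee^{\xi/2}\le9$ such that, for $\tau_{\mathcal F}=(R_{\mathcal F}+\xi)/(\eta^2N)$,*

$$\|A\|^2+2|\langle U,B\rangle|\le\varepsilon_w^2+\tau_{\mathcal W},\qquad \|B\|^2+2|\langle V,A\rangle|\le\varepsilon_m^2+\tau_{\mathcal M}.\tag{11}$$

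*Proof.* Consider the copy $i=w\pm$, and write $f=w^\circ(x_t)$. For $z=\pm1$,

$$\frac{\pi_{\hat w_t}(z)}{\pi_f(z)}=\frac{1+\eta z\hat w_t}{1+\eta zf}=1-\frac{\eta zU_t}{1+\eta zf},$$

and the ratio is $1$ at $z=0$. Substituting (8) gives

$$\sum_z\lambda^i(z)\frac{\pi_{\hat w_t}(z)}{\pi_f(z)}=1-\eta s^iU_t+\eta^2U_t^2\sum_{z=\pm1}\frac{a+zs^i}{2(1+\eta zf)}\le1-\eta s^iU_t+2a\eta^2U_t^2 .$$

The $\mathbb E_t$-expectation of the right side is at most $1-d_t\le e^{-d_t}$, where

$$d_t=\eta^2p_t\big[2U_t(A_t\pm B_t)-U_t^2\big].$$

Put $D^i=\sum_td_t$. It follows that

$$\Lambda=e^{D^i}\prod_t\frac{\pi_{\hat w_t}(z_t^i)}{\pi_{w^\circ(x_t)}(z_t^i)}$$

has expectation at most $1$. By (7), $e^{D^i-R_{\mathcal W}}\le\Lambda K_n^i$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{(D^i-R_{\mathcal W})/2}\le2$. Moreover,

$$D^i=\eta^2N\big(\|A\|^2-\varepsilon_w^2\pm2\langle U,B\rangle\big).$$

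The same calculation applies to $i=m\pm$, with $(V,B,A)$ in place of $(U,A,B)$. Let $\xi$ be the maximum of $0$ and the four differences between $D^i$ and the corresponding regret. Then (11) holds, and $\mathbb Ee^{\xi/2}\le1+4\cdot2$. ∎

**Theorem 2 (Bias of SMR).** *In every environment,*

$$\big|\mathbb E[\mathcal E_{SMR}-\mathcal E_{ideal}]\big|\le\inf_{w^\circ\in\mathcal W,\ m^\circ\in\mathcal M}\mathbb E[\varepsilon_w\varepsilon_m]+\frac{128(R_{\mathcal W}+R_{\mathcal M}+9)}{\delta^2N}.$$

*If the environment is covered by $\mathcal F$, the absolute bias is at most $128(R_{\mathcal F}+5)/(\delta^2N)$.*

*Proof.* We first show that

$$|\langle A,B\rangle|\le\varepsilon_w\|B\|+\tau_{\mathcal W}/2.\tag{12}$$

If $\|A\|\le\varepsilon_w$, this follows from Cauchy–Schwarz. Otherwise (11) gives $|\langle U,B\rangle|\le\tau_{\mathcal W}/2$, and we use $A=U+(A-U)$. The symmetric inequality holds for $\mathcal M$.

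On the event $\varepsilon_w\le\varepsilon_m$,

$$\varepsilon_w\|B\|\le\varepsilon_w\sqrt{\varepsilon_m^2+\tau_{\mathcal M}}\le\varepsilon_w\varepsilon_m+\tau_{\mathcal M}/2 .$$

Using the symmetric argument on the complementary event, we always have

$$|\langle A,B\rangle|\le\varepsilon_w\varepsilon_m+(\tau_{\mathcal W}+\tau_{\mathcal M})/2.$$

If the environment is covered by $\mathcal F$, we compare with the accurate model, and (12) or its counterpart gives $|\langle A,B\rangle|\le\tau_{\mathcal F}/2$. Both claims now follow from (10) and $\mathbb E\xi\le2\log9<4.5$. ∎

The term $\mathbb E[\varepsilon_w\varepsilon_m]$ is exactly the usual product bound on the bias of DR with the pair $(w^\circ,m^\circ)$. SMR attains the best such bound without knowing the pair. When one class is accurate, the complexity of the other does not enter.

Theorem 2 and Lemma 1 prove the upper bounds on $\mathrm{Bias}^*$ in Theorem 1. In an environment covered by $\mathcal F$, (10) also gives

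$$\mathbb E|\mathcal E_{SMR}-\mathcal E_{ideal}|\le(\delta N)^{-1/2}+\mathbb E\tau_{\mathcal F}/2.$$

This proves the upper bounds on $\mathrm{Risk}^*$ and **completes the proof of Theorem 1.**

**Theorem 3 (Relation to DR).** *Suppose that both classes cover the environment. Let $\mathcal E_{DR}$ be (6) with the true values $(w_t,m_t)$. Then*

$$\mathbb E|\mathcal E_{SMR}-\mathcal E_{DR}|\lesssim(1+R_{\mathcal W}+R_{\mathcal M})/N .$$

*Proof.* The difference of the $t$-th terms is

$$-B_t(1-o_t/p_t)-o_tA_t(e_t-\hat m_t)/\rho.$$

The conditional means average to $-\langle A,B\rangle$, whose absolute value is at most $\tau_{\mathcal W}/2$. Since $p_t\ge\rho$, the conditional second moment is at most $2p_t(A_t^2+B_t^2)/\rho^2$. The martingale part of the average thus has second moment at most $2\,\mathbb E(\|A\|^2+\|B\|^2)/N$. By (11), this is at most $2\,\mathbb E(\tau_{\mathcal W}+\tau_{\mathcal M})/N$. ∎

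Hence libraries with regret $o(\sqrt N)$ cost nothing at first order relative to oracle DR.

### 3.4 Multiple Robust Learning

**Theorem 4 (Tail Bound of SMR).** *Let the environment be covered by $\mathcal F$, let $0<\alpha<1$, and put $L=\log(18/\alpha)$. With probability at least $1-\alpha$,*

$$|\mathcal E_{SMR}-\mathcal E_{ideal}|\le\sqrt{\frac{2L}{\delta N}}+\frac{128(R_{\mathcal F}+3L)}{\delta^2N}.$$

*Proof.* Freedman's (1975) inequality gives $|\sum_t\zeta_t|\le\sqrt{2NL/\delta}+4L/3$, except with probability $2e^{-L}$. Markov's inequality gives $\xi\le2L$, except with probability $9e^{-L}$. Substitute these bounds and $|\langle A,B\rangle|\le\tau_{\mathcal F}/2$ into (10). ∎

Now let $\mathcal H$ be a finite set of prediction models. Each $h\in\mathcal H$ has errors $e_t(h)$ as in Section 3.1, observed when $o_t=1$, and its own imputation class $\mathcal M_h$. Let $\hat h$ minimize $\mathcal E_{SMR}(h)$.

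**Theorem 5 (Generalization Error Bound).** *Suppose that, for each $h$, the environment is covered by $\mathcal W$ or by $\mathcal M_h$, and that the covering class has a forecaster with regret at most $R$. Put $L=\log(18|\mathcal H|/\alpha)$. With probability at least $1-\alpha$,*

$$\mathcal E_{ideal}(\hat h)\le\min_{h\in\mathcal H}\mathcal E_{ideal}(h)+2\sqrt{\frac{2L}{\delta N}}+\frac{256(R+3L)}{\delta^2N}.$$

*Proof.* Apply Theorem 4 to every $h$ at level $\alpha/|\mathcal H|$. The excess ideal loss of $\hat h$ is at most twice the largest estimation error. ∎

## 4 In-depth Analysis of MR

Theorem 1 reduces questions about a library to the computation of (1). Throughout this section, $\delta$ and $\rho$ are fixed.

**Exact Unbiasedness.** *An exactly unbiased MR estimator exists if and only if, within each class, all models agree on every feature occurring in $S$.* If they agree, DR is unbiased. If two models disagree at such a feature, take a constant tree through it. The two models give different laws for $b$, so the sum in (1) exceeds $1$, and $\mathrm{Bias}^*>0$. Li et al. (2023) state exact unbiasedness under sample splitting for a static population. No estimator has that property under feedback once a class contains two different models.

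**Effect of the Number of Models.** For a finite class, the uniform Bayes mixture satisfies (7) with $R_{\mathcal F}=\log|\mathcal F|$. Algorithm 1 then takes $O(J+K)$ operations per pair, and its bias is $O((1+\log(JK))/N)$. Thus $\exp(o(\sqrt N))$ candidates can be used at no first-order cost.

The logarithm cannot be improved in general. A class realizing all $2^d$ patterns of $\{1/4,3/4\}$ on $d$ pairs of a sequence in $S$ has $\mathcal C_n\ge d\log(3/2)$. For a particular finite class in the fixed design, (1) gives

$$e^{\mathcal C_n(\mathcal F)}=\sum_{f\in\mathcal F}\mathbb P_f(\text{maximum likelihood selects }f),$$

where $\mathbb P_f$ draws independent bits with means $f(x_t)$ and ties are broken by a fixed rule. The bias therefore depends on how many models can be told apart.

**Effect of Linear Combinations.** Let $\mathcal F$ consist of the linear combinations of $d\le n$ candidates that take values in $[2\delta,1-2\delta]$. It has a $\gamma$-net in the supremum norm with at most $(3/\gamma)^d$ elements, for $\gamma\le1$. Replacing $f$ by a net point changes each factor in (1) by a ratio of at most $1+\gamma/(2\delta)$. Taking $\gamma=d/n$ gives

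$$\mathcal C_n(\mathcal F)\le d\log(3n/d)+d/(2\delta).$$

Conversely, take a fixed design with $d$ groups of size $j=n/d$, and let the candidates span the functions that are constant on each group. The sum in (1) factors over groups. Each factor is at least $3/2$. By Stirling's formula it is also $\gtrsim\sqrt j$, since each count of ones between $j/4$ and $3j/4$ contributes $\gtrsim j^{-1/2}$.

So for the linear-combination robustness of Li et al. (2023), the worst-case minimax bias under feedback is of order

$$\frac dn\log\frac{en}d,\qquad d=\max(J,K).$$

**Effect of Adaptive Scheduling.** A tree is $\gamma$-shattered by $\mathcal F$ if there are thresholds $s_t(b_{<t})$ such that each $b$ has an $f\in\mathcal F$ with

$$(2b_t-1)\big(f(x_t(b))-s_t\big)\ge\gamma/2\quad\text{for all }t.$$

The largest depth of such a tree is the sequential fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$. Its finiteness at all scales is the standard criterion for online learnability.

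**Corollary 1 (Consistency).** *In the free design, $\mathrm{Risk}^*\to0$ as $n\to\infty$ if and only if $\mathrm{fat}_\gamma(\mathcal W)$ and $\mathrm{fat}_\gamma(\mathcal M)$ are finite for every $\gamma>0$.*

*Proof.* By Theorem 1, consistency is equivalent to $\mathcal C_n=o(n)$. A $\gamma$-shattered tree of depth $n$ makes the sum in (1) at least

$$\sum_b\prod_t\big(\mathrm B(b_t;s_t)+\gamma/2\big)=(1+\gamma)^n.$$

So an infinite dimension rules out consistency.

For the converse, let $\mathcal N_\infty(\gamma)$ be the sequential $\ell_\infty$ covering number at depth $n$. Liu, Attias, and Roy (2024) prove $\mathcal C_n(\mathcal F)\le n\log(1+2\gamma)+\log\mathcal N_\infty(\gamma)$. Rakhlin, Sridharan, and Tewari (2015) prove $\mathcal N_\infty(\gamma)\le(2en/\gamma)^{\mathrm{fat}_\gamma(\mathcal F)}$. Let $n\to\infty$ and then $\gamma\to0$. ∎

For example, let $x\in\mathbb Q\cap[0,1]$ be a popularity score. Suppose that $\mathcal W$ consists of the threshold rules $\frac14+\frac12\mathbf 1\{x\ge c\}$, and that $\mathcal M$ is a single model. A fixed design distinguishes at most $n+1$ rules, so the minimax bias is $O(n^{-1}\log n)$. In the free design, binary search gives $\mathcal C_n\ge n\log(3/2)$. Every estimator then has worst-case bias at least $\frac{\delta^3}4\log\frac32$, at every sample size. The choice of which pairs to consider can thus make DR estimation impossible, even for a class of VC dimension one.

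## 5 Conclusion

In this paper, we characterize the minimax bias and risk of MR estimation under feedback for arbitrary candidate classes. Both are governed by the minimax regret of the classes, and a sequential estimator of DR form attains them. Known regret bounds, upper or lower, therefore translate directly into bounds for debiasing.

The scope has three limits. First, the lower bound uses feedback, since the unmodeled quantity reacts to the log. The upper bounds also hold for static or i.i.d. data, but we do not claim that they are optimal for every class there. Second, outside the free design, our bounds differ by a factor of order $1/\rho$ as exposure becomes sparse. Third, the algorithm is efficient only when the classes have efficient forecasters.
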